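# Skewness and the Exact Order of Convergence of Filtered Financial Experiments

Claude

*Autonomous unpublished manuscript*

**Summary**

Janssen and Tietje showed that discrete time markets generated by a tangent $g$ converge to a Black–Scholes type model in finite dimensional distributions. We determine the exact order of this approximation in the Le Cam distance for filtered experiments, where randomizations may not anticipate. We assume that $g$ has moments of all orders and satisfies a lower bound which keeps prices and densities positive. The market has either $d$ assets with deterministic Lipschitz coefficients and invertible volatility, or one asset with a smooth, bounded, nondegenerate local volatility. For $N$ trading periods, both deficiencies have exact order $N^{-1/2}$ if all third moments of $g$ vanish, and exact order $\sqrt{\log N/N}$ otherwise. The same orders hold for the largest pricing error over contracts whose payoff is affine in the prices, with bounded coefficients determined by sequential decisions.

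**Résumé**

Sous des hypothèses de moments et de régularité, la distance de Le Cam filtrée entre un marché à $N$ périodes et sa limite continue est d'ordre exact $N^{-1/2}$ si les moments d'ordre trois de la tangente sont nuls, et d'ordre exact $\sqrt{\log N/N}$ sinon.

*AMS subject classification: Primary 62B15; Secondary 60F17, 91G20.*

## 1 Introduction

Under a martingale measure, positive discounted prices are the likelihood ratio processes of a filtered statistical experiment. Janssen and Tietje [9] start from this observation and prove a central limit theorem for such financial experiments. Their market has one asset with returns $\sigma_{i,N}\sqrt{T/N}\,g(x_i)$, where the $x_i$ are i.i.d. and the volatilities are deterministic. The finite dimensional distributions of the discounted price converge to those of a Black–Scholes type model, whatever the shape of $g$.

We ask how accurately each of the two markets can be simulated from the other in real time, by one randomization that works for all measures of the experiment. Under the moment and regularity conditions of Section 3 the answer is as follows.

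- The best total variation error has order $N^{-1/2}$ if the third moments of $g$ vanish, and order $\sqrt{\log N/N}$ if they do not. Upper and lower bounds match in both directions of simulation.
- This holds for any fixed number of assets. For one asset it also holds with a price dependent volatility, which is not covered by [9].

Under the weaker assumptions of [9] we obtain convergence in the same distance, without a rate.

We briefly review earlier work. Filtered experiments were studied by Strasser [17] and Jacod [8]. Greenshtein [6] treats their exact comparison in the sequential case, and Norberg [16] introduced a deficiency for them. Janssen and Tietje [10] prove functional convergence for a related hazard based model. Hirano and Porter [7] and Adusumilli [1] represent limits of sequential procedures in Gaussian experiments. To our knowledge, this literature contains no rate for the filtered deficiency. Approximation of Markov chains in the ordinary Le Cam distance is studied by Konakov, Mammen and Woerner [12], and Donsker's theorem in adapted Wasserstein distance by Bartl et al. [2].

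Error bounds for prices are known for particular classes of payoffs. Kifer [11] obtains $N^{-1/4}(\log N)^{3/4}$ for game options with Lipschitz path dependent payoffs. Bayraktar, Dolinsky and Guo [3] obtain $N^{-1/4}$ for optimal stopping of diffusions, and Lamberton [13] obtains $(\log N)^\alpha/N$ for the American put. Our class of contracts is different. It allows any number of decisions and requires no continuity in them.

Our upper bound uses the martingale embedding of Eldan [4]. The idea of deriving Gaussian approximations from the concentration of its quadratic variation is due to Eldan, Mikulincer and Zhai [5]. We add a feedback rule that passes the excess or deficit of covariance from one block of observations to the next.

Section 2 defines the distance and relates it to prices. Section 3 states the main theorem and gives examples. Section 4 constructs the coupling, and Section 5 derives the upper bounds. Section 6 proves the lower bounds by explicit contracts. An estimate for conditional covariances is proved in the appendix.

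## 2 Randomizations and contracts with sequential decisions

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The symbol $O_{L_p}(a)$ denotes a random variable with $L_p$-norm at most $Ca$. Constants $c,C>0$ may depend on the model, but not on $N$ or on running indices.

All experiments consist of mutually equivalent measures on a standard Borel space with a filtration $(\mathcal F_t)_{t\le T}$, and $\mathcal F=\mathcal F_T$.

**Definition 2.1** A Markov kernel $K$ into a space with filtration $(\tilde{\mathcal F}_t)$ is *non-anticipating* if, for all $t$ and $A\in\tilde{\mathcal F}_t$, the function $K(\cdot,A)$ has an $\mathcal F_t$-measurable version. For $E=\{P_\vartheta\}$ and $\tilde E=\{\tilde P_\vartheta\}$ put
$$\delta(E,\tilde E)=\inf_K\sup_\vartheta\|KP_\vartheta-\tilde P_\vartheta\|,$$
where $K$ runs through the non-anticipating kernels.

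Let $\{Q_0,\dots,Q_d\}$ be a financial experiment. Thus $Q_0$ is a martingale measure, and the discounted prices are $X^j_t=dQ_{j|\mathcal F_t}/dQ_{0|\mathcal F_t}$.

A *contract* $H$ consists of a filtered standard Borel space of decisions $y$ and measurable functions $a_0,\dots,a_d$ on it with values in $[-1,1]$. Its discounted payoff is $a_0(y)+\sum_{j\ge1}a_j(y)X_T^j$. A *strategy* of the holder is a non-anticipating kernel $K$ into the decision space. The price and the largest pricing error are
$$p(H,E)=\sup_K\sum_{j=0}^d\int a_j\,d(KQ_j),\qquad \pi(E,\tilde E)=\sup_H\big(p(H,\tilde E)-p(H,E)\big).$$

**Remark 2.2** Let $K$ be non-anticipating from $E$ to $\tilde E$. Composing it with a strategy in $\tilde E$ gives a strategy in $E$, provided that $KQ_0\ll\tilde Q_0$ or that the strategy is given by an adapted map. The two expected payoffs differ by at most $2(d+1)\max_j\|KQ_j-\tilde Q_j\|$.

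**Lemma 2.3** *Let $L_\vartheta,\tilde L_\vartheta>0$ be the densities of $E,\tilde E$ with respect to probability measures $P,\tilde P$. Couple $P$ and $\tilde P$ so that, for every $t$, the $\sigma$-fields $\tilde{\mathcal F}_t$ and $\mathcal F$ are conditionally independent given $\mathcal F_t$. Then the conditional distribution $K$ of the second coordinate given the first is non-anticipating, $KP=\tilde P$, and $\|KP_\vartheta-\tilde P_\vartheta\|\le\mathbb E|L_\vartheta-\tilde L_\vartheta|$. If the logarithms are integrable, then also*
$$\|KP_\vartheta-\tilde P_\vartheta\|\le\|\tilde L_\vartheta\|_2\,\big\|\mathbb E[\log L_\vartheta-\log\tilde L_\vartheta\mid\tilde{\mathcal F}]\big\|_2. \tag{2.1}$$

**Proof:** The assertions on $K$ are immediate. The measure $KP_\vartheta$ has $\tilde P$-density $\mathbb E[L_\vartheta|\tilde{\mathcal F}]$, so the distance equals $\mathbb E(\tilde L_\vartheta-\mathbb E[L_\vartheta|\tilde{\mathcal F}])^+$. This gives the first bound. For (2.1) use $L_\vartheta\ge\tilde L_\vartheta(1+\log L_\vartheta-\log\tilde L_\vartheta)$ and the Cauchy–Schwarz inequality. $\square$

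If $(\mathcal F_t)$ is generated by a process, the coupling condition holds as soon as its increments after $t$ are independent of $\mathcal F_t\vee\tilde{\mathcal F}_t$.

## 3 The order of the discrete time approximation

Let $g$ be an $\mathbb R^d$-valued tangent with mean zero and covariance matrix $I$. Under the real world measure $P_N$, let $\xi_1,\dots,\xi_N$ be independent copies of $g$, realized as coordinates. Put $h=T/N$, $t_i=ih$ and $\mathcal F_{t,N}=\sigma(\xi_i:t_i\le t)$. The bond and the assets are
$$S^0_{t,N}=\prod_{t_i\le t}(1+h\rho_i),\qquad S^j_{t,N}=\prod_{t_i\le t}(1+\sqrt h\,\sigma_{j,i}\cdot\xi_i),\quad 1\le j\le d.$$
The coefficients are predictable and may depend on $N$. Let $\theta_i$ solve $\sigma_{j,i}\cdot\theta_i=\rho_i$ for all $j$, and put
$$\ell_{0,i}=1+\sqrt h\,\theta_i\cdot\xi_i,\qquad \ell_{j,i}=\ell_{0,i}\,\frac{1+\sqrt h\,\sigma_{j,i}\cdot\xi_i}{1+h\rho_i},\qquad \frac{dQ_{j,N}}{dP_N}=L_{j,N}=\prod_{i\le N}\ell_{j,i}.$$
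Each factor has conditional mean one. Hence $Q_{0,N}$ is a martingale measure, and $E_N=\{Q_{0,N},\dots,Q_{d,N}\}$ is the associated financial experiment. For $d=1$ and deterministic coefficients this is the model of [9].

The limit experiment $E_\infty=\{Q_0,\dots,Q_d\}$ lives on Wiener space, with Wiener measure $P$ and coordinate process $W$. The interest rate is $r(t)$, and $dS^j_t=S^j_t\,\sigma_j(t)\cdot dW_t$ with $S_0^j=1$. Let $\sigma_j\cdot\theta=r$ for all $j$, and put $f_0=\theta$ and $f_j=\theta+\sigma_j$. Then
$$\frac{dQ_j}{dP}=L_j=\exp\Big(\int_0^Tf_j\cdot dW-\frac12\int_0^T|f_j|^2dt\Big).$$

We assume (A) and one of (C1), (C2).

*(A)* All moments of $g$ are finite. Moreover $\sigma_{j,i}\cdot g\ge-C$ and $\theta_i\cdot g\ge-C$ for all values of the coefficients that occur.

*(C1)* All coefficients are deterministic. The functions $r,\sigma_1,\dots,\sigma_d$ are Lipschitz, the vectors $\sigma_1(t),\dots,\sigma_d(t)$ are linearly independent for each $t\in[0,T]$, and $|\sigma_{j,i}-\sigma_j(t_i)|+|\rho_i-r(t_i)|\le Ch$.

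*(C2)* We have $d=1$, $r$ is constant, and $\rho_i=r+O(h)$ is deterministic. The volatilities are $\sigma_{1,i}=\varsigma(\log S^1_{t_{i-1},N})$ and $\sigma_1(t)=\varsigma(\log S_t^1)$. Here $\varsigma\in C^3(\mathbb R)$ is bounded together with its first three derivatives, and $\inf\varsigma>0$.

Condition (A) makes all factors above positive for large $N$. It holds for every bounded $g$.

**Theorem 3.1** *Assume (A), and (C1) or (C2). Put*
$$\varepsilon_N=\begin{cases}N^{-1/2}&\text{if }\ \mathbb E\,g^jg^kg^l=0\text{ for all }j,k,l,\\[2pt] \sqrt{\log N/N}&\text{otherwise.}\end{cases}$$
*There are constants $0<c<C$ such that, for all large $N$, each of the four numbers*
$$\delta(E_N,E_\infty),\quad\delta(E_\infty,E_N),\quad\pi(E_N,E_\infty),\quad\pi(E_\infty,E_N)$$
*lies between $c\,\varepsilon_N$ and $C\varepsilon_N$. The bounds for $\delta$ remain true when the real world measures $P_N$ and $P$ are added to the experiments.*

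The proof occupies Sections 4 to 6.

**Remark 3.2** *(a)* The randomizations giving the upper bounds depend only on $N$, $T$ and the law of $g$. They do not depend on volatilities or interest rates.

*(b)* The logarithm is caused by the filtration. For $d=1$ under (A) and (C1), the Berry–Esseen theorem shows that the minimal Bayes risks for testing $Q_0$ against $Q_1$ are approximated uniformly with error $O(N^{-1/2})$. Testing problems determine the deficiency of dichotomies, see Torgersen [18]. So the ordinary Le Cam distance is $O(N^{-1/2})$ for skew $g$ as well.

*(c)* We do not identify the leading constants, and we do not treat price dependent volatility for $d\ge2$.

**Example 3.3 (Cox–Ross–Rubinstein model and complete trees)** In the binomial model of [9], $g$ takes the values $a/\sqrt{ab}$ and $-b/\sqrt{ab}$, and $\mathbb Eg^3=(a-b)/\sqrt{ab}$. The order is $N^{-1/2}$ exactly when $a=b$.

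More generally, let $g$ take $d+1$ values, so that the market is complete. Then $1,g^1,\dots,g^d$ is an orthonormal basis of the functions of $g$. If all third moments vanish, then $g^jg^k=\delta_{jk}$ almost surely, which is impossible for $d\ge2$. Among these complete trees, only the symmetric binomial model with one asset avoids the logarithm.

**Example 3.4 (American options)** Let the exercise value be a maximum of finitely many affine functions of the prices, as for basket puts or calls on a maximum. The holder chooses a time $\tau$ and, at that time, one of the affine functions. Optional stopping replaces $X_\tau$ by $X_T$, so the option is a constant multiple of a contract. The discrete bond and the restriction of $\tau$ to the grid contribute $O(h)$. Under the assumptions of Theorem 3.1 the two prices therefore differ by $O(\varepsilon_N)$. For a fixed option the error may be smaller.

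The assumptions (B1), (B2) of [9] are the following. We have $d=1$, and $g$ is square integrable and bounded below. The $\sigma_{1,i}$ are deterministic and bounded away from $0$ and $\infty$, and their step functions converge in $L_2[0,T]$ to $\sigma_1$. The $\rho_i$ are deterministic, nonnegative and bounded, and $S^0_{t,N}\to\exp\int_0^tr$ for all $t$, with $r\ge0$ square integrable.

**Proposition 3.5** *Under (B1) and (B2) alone, $\delta(E_N,E_\infty)\to0$ and $\delta(E_\infty,E_N)\to0$.*

**Proof:** Let $v=\int_0^T\sigma_1^2dt$, and divide $[0,T]$ into $J$ intervals on each of which $\sigma_1^2$ has integral $v/J$. Under the martingale measures, the observations on different intervals are independent, and the likelihood ratio is a product of $J$ corresponding factors.

By the central limit theorem in [9, Section 6], the finite dimensional distributions of the discounted price converge under the martingale measures. Hence each discrete factor converges in law to the common lognormal law of the limit factors. All means equal one, so the quantile coupling gives convergence in $L_1$.

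Couple in this way interval $l$ of the given experiment with interval $l+1$ of the experiment to be simulated, independently for $l<J$. Let the two remaining intervals be independent of everything else. Lemma 2.3 applies and bounds the upper limit of either deficiency by $2(e^{v/J}-1)^{1/2}$. Now let $J\to\infty$. $\square$

## 4 A non-anticipating coupling with Brownian motion

In this section time is measured in trading periods. Let $\xi_1,\xi_2,\dots$ be independent copies of $g$, with all moments finite. Put $q=3$ and $\lambda_N=1$ if the third moments vanish. Otherwise put $q=2$ and $\lambda_N=\log N$. Thus $\varepsilon_N^2=\lambda_N/N$.

For a coupling with a $d$-dimensional Brownian motion $B$, write
$$R_t=\sum_{i\le t}\xi_i-B_t,\qquad \mathcal J_t=\sigma(\xi_i,B_s:i,s\le t).$$

**Theorem 4.1** *Call either the random walk or the Brownian motion the input, and call the other one the output. There is a coupling with the following properties for all $N\ge2$, where $w=C\sqrt N$.*

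1. *For every $t$, the increments of the input after $t$ are independent of $\mathcal J_t$.*
2. *For $t\le N$, the increments of the output after $t+w$ are independent of $\mathcal J_t$.*
3. *If $f:[0,\infty)\to\mathbb R^d$ is Lipschitz, $|f|\le1$, and $f=0$ on $[2N,\infty)$, then*
$$\Big\|\int f\cdot dR\Big\|_4^2\le C\Big(\lambda_N+N\int|f'|^2dt\Big). \tag{4.1}$$

We cut the walk into blocks and write each block sum as the end value of a continuous martingale. Its quadratic variation is then completed to a fixed matrix by borrowing from the next block. This produces an exactly Gaussian vector.

The next lemma treats one block. Put $\gamma(m)=m^{-1/2}$ for $q=2$, and $\gamma(m)=m^{-1}\log m$ for $q=3$.

**Lemma 4.2** *Let $m$ be large, $\gamma=\gamma(m)$ and $U=\xi_1+\dots+\xi_m$. On an extension of the probability space there are a filtration, a Brownian motion $\beta$ and a progressive process $\Gamma$ of symmetric matrices such that*
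$$\bar U=\int_0^\infty\Gamma_t\,d\beta_t,\qquad A=\int_0^\infty\Gamma_t^2\,dt-mI$$
*satisfy:*

- *(a) $\|U-\bar U\|_4\le Cm^{-3}$;*
- *(b) $\Gamma_t\ge\frac m4I$ for $t\le1/m$;*
- *(c) $|A|\le Cm\gamma^{4/5}$ almost surely, $\|A\|_2\le Cm\gamma$, and $|\mathbb EA|\le Cm\gamma^2$.*

**Proof:** Let $O_t=tU+\beta^0_t$ with an independent Brownian motion $\beta^0$, and use the filtration of $O$. The value $O_t$ is sufficient for $U$. Put $M_t=\mathbb E[U|O_t]$ and $\Sigma_t=\operatorname{Cov}(U|O_t)$. By the filtering equation [14, Chapter 8], $\beta_t=O_t-\int_0^tM_s\,ds$ is a Brownian motion and $dM_t=\Sigma_t\,d\beta_t$. Also $M_\infty=U$, because $O_t/t\to U$. This is the embedding of [4, 5] in its filtering form.

Put $v_t=m/(1+mt)$ and $e_t=v_t\,t^{(q-1)/2}$. Lemma A.1 with $s=1/t$ and the bound $v_t\le\min(m,1/t)$ give
$$\|\Sigma_t-v_tI\|_p\le C_pe_t\quad(0<t\le1),\qquad\int_0^1v_te_t\,dt\le Cm\gamma. \tag{4.2}$$
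The moments of $U-M_1=\mathbb E[\beta_1^0|O_1]-\beta^0_1$ are bounded uniformly in $m$. By the Burkholder–Davis–Gundy inequality, so are those of $\int_1^\infty|\Sigma_t|^2dt$.

For $t\le1$, let $\Gamma_t=\Sigma_t$ if $|\Sigma_t-v_tI|\le m^{1/20}e_t$, and $\Gamma_t=v_tI$ otherwise. For $t>1$, let $\Gamma_t=\Sigma_t$ until $\int_1^t|\Sigma_s|^2ds$ reaches $m^{1/20}$, and $\Gamma_t=0$ afterwards.

Markov's inequality with large $p$ shows that the $L_2$-norm of $\int_0^\infty|\Sigma_t-\Gamma_t|^2dt$ decreases faster than any power of $m$. This proves (a). For $t\le1/m$ we have $v_t\ge m/2$ and $m^{1/20}e_t\le v_t/2$, which proves (b).

For $t\le1$, the variable $|\Gamma_t^2-v_t^2I|$ is at most $3m^{1/10}v_te_t$ and has $L_2$-norm at most $Cv_te_t$. Moreover $\int_0^1v_t^2dt=m-m/(m+1)$ and $m^{1/10}\le\gamma^{-1/5}$. Together with (4.2) and the bounds for $t>1$, this gives the first two estimates in (c). Finally, $\mathbb EA=\operatorname{Cov}\bar U-\operatorname{Cov}U=O(m^{-2})$ by (a). $\square$

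**Proof of Theorem 4.1:** Let $a=1$ for $q=2$ and $a=1/2$ for $q=3$. For a large constant $k_0$ put
$$\mu_k=(k+k_0)^a,\qquad m_k=\lceil\mu_k\rceil,\qquad n_k=m_1+\dots+m_k,\qquad\gamma_k=\gamma(m_k).$$
Block $k$ consists of the indices in $(n_{k-1},n_k]$, with $n_0=0$. Apply Lemma 4.2 independently to the blocks, obtaining $U_k,\bar U_k,A_k$. Give each block one more independent Brownian motion $\beta^*$. Let $\mathcal G_k$ be generated by all variables of the first $k$ blocks.

*Step 1: The feedback.* We define symmetric matrices $x_k$ with $|x_k|<1$, starting from $x_0=0$. Put $b(x)=1-|x|^2$. With a constant $\kappa$ chosen below, let
$$u_k=\begin{cases}-\kappa\gamma_k^2\,x_{k-1}/b(x_{k-1})&\text{if }b(x_{k-1})\ge\gamma_k^{1/2},\\ -x_{k-1}&\text{otherwise,}\end{cases}$$
$$\Lambda_k=\Big(I-\frac{\mu_ku_k+(\mu_k-\mu_{k-1})(I+x_{k-1})}{64\,m_k}\Big)^{1/2},$$
$$z_k=-\frac{64}{\mu_k}\Lambda_kA_k\Lambda_k,\qquad x_k=x_{k-1}+u_k+z_k.$$
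The term $u_k$ repels from the boundary like the drift of a Bessel process. As long as $|x_{k-1}|<1$ and $|u_k|\le1$, we have $\frac12I\le\Lambda_k^2\le\frac32I$. Lemma 4.2(c) then gives
$$|z_k|\le C_1\gamma_k^{4/5},\qquad\mathbb E[|z_k|^2|\mathcal G_{k-1}]+\big|\mathbb E[z_k|\mathcal G_{k-1}]\big|\le C_1\gamma_k^2,$$
where $C_1$ depends on neither $\kappa$ nor $k_0$.

Let $V=b^{-16}$. We claim that, for suitable $\kappa$ and then large $k_0$, always $|x_k|<1$ and
$$\mathbb E[V(x_k)|\mathcal G_{k-1}]\le(1-\gamma_k^2)V(x_{k-1})+C\gamma_k^2. \tag{4.3}$$
Write $x=x_{k-1}$ and $b=b(x)$.

Suppose first that $b\ge\gamma_k^{1/2}$. For large $k_0$ we have $|u_k|\le\kappa\gamma_k^{3/2}\le\gamma_k$ and $|u_k+z_k|\le b/6$. So $b(\cdot)\ge b/2$ on the segment from $x$ to $x_k$, and there $|D^2V|\le Cb^{-18}$. Since $\nabla V(x)=32b^{-17}x$, Taylor's formula yields
$$\mathbb E[V(x_k)|\mathcal G_{k-1}]-V(x)\le\gamma_k^2\,b^{-18}\,(C_2-32\kappa|x|^2),$$
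with $C_2$ independent of $\kappa$. Choose $\kappa=(C_2+1)/16$. If $|x|^2\ge1/2$, the right side is at most $-\gamma_k^2V(x)$. If $|x|^2<1/2$, then $b^{-1}\le2$. In both cases (4.3) follows.

Suppose next that $b<\gamma_k^{1/2}$. Then $x_k=z_k$, so $V(x_k)\le2$, while $V(x)>\gamma_k^{-8}$. This proves the claim.

By (4.3), $\sup_k\mathbb EV(x_k)<\infty$. Hence
$$\mathbb E|u_k|^4\le\kappa^4\gamma_k^8\,\mathbb E\,b(x_{k-1})^{-4}+\mathbb P\big(V(x_{k-1})>\gamma_k^{-8}\big)\le C\gamma_k^8,$$
and therefore $\|I-\Lambda_k\|_4\le C(\gamma_k^2+1/k)$. As $\Lambda_k$ is independent of $\bar U_k$,
$$\|U_k-\Lambda_k\bar U_k\|_4^2\le C\big(m_k^{-6}+m_k\gamma_k^4+m_kk^{-2}\big)\le\begin{cases}Ck^{-1},&q=2,\\ Ck^{-5/4},&q=3.\end{cases} \tag{4.4}$$
The matrices $D_k=\mu_k(I+x_k)/64$ satisfy
$$0\le D_k\le\frac{\mu_k}{32}I,\qquad\Lambda_k(m_kI+A_k)\Lambda_k=m_kI+D_{k-1}-D_k. \tag{4.5}$$

*Step 2: Exactly Gaussian blocks.* Condition on $\mathcal G_{k-1}$ and work in block $k$. The martingale $\int\Lambda_k\Gamma\,d\beta$ has covariance rate $H_t=\Lambda_k\Gamma_t^2\Lambda_k$. Put $J=m_kD_{k-1}$. By Lemma 4.2(b) and (4.5), $H_t\ge\frac{m_k^2}{32}I\ge J$ for $t\le1/m_k$. We may therefore define
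$$y_k=\int_0^{1/m_k}JH_t^{-1}\Lambda_k\Gamma_t\,d\beta_t+\int_0^{1/m_k}(J-JH_t^{-1}J)^{1/2}\,d\beta_t^*.$$
On $[0,1/m_k]$ this martingale has covariance rate $J$, and its covariation with $\int\Lambda_k\Gamma\,d\beta$ also has rate $J$. Thus $y_k$ and $\Lambda_k\bar U_k-y_k$ are the end values of orthogonal continuous martingales. By (4.5), their total quadratic variations are $D_{k-1}$ and $m_kI-D_k$.

These matrices are bounded. For $\alpha,\alpha'\in\mathbb R^d$, the exponential martingale therefore gives
$$\mathbb E\big[e^{i\alpha\cdot y_k+i\alpha'\cdot(\Lambda_k\bar U_k-y_k)-\frac12\alpha'\cdot D_k\alpha'}\,\big|\,\mathcal G_{k-1}\big]=e^{-\frac12\alpha\cdot D_{k-1}\alpha-\frac12m_k|\alpha'|^2}. \tag{4.6}$$
Define
$$G_k=\Lambda_k\bar U_k-y_k+y_{k+1}.$$
For $l>k$, apply (4.6) to block $l+1$ with $\alpha'=0$, and then to the blocks $l,l-1,\dots,k+1$. This shows that, given $\mathcal G_k$, the vectors $y_{k+1},G_{k+1},\dots,G_l$ are independent centered Gaussians with covariances $D_k,m_{k+1}I,\dots,m_lI$. In particular, $(G_l)_{l>k}$ is independent of $\mathcal G_k\vee\sigma(y_{k+1})$, and $G_1,\dots,G_k$ are measurable for this $\sigma$-field.

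Interpolate by independent Brownian bridges to obtain a Brownian motion $B^0$ with increment $G_k$ on block $k$. Let $\mathcal K_k$ be generated by $\mathcal G_k$, $y_{k+1}$, the first $k$ bridges, and one further independent Brownian motion $B^*$. Both $\xi$ and $B^0$ up to time $n_k$ are $\mathcal K_k$-measurable. Moreover,
$$\text{each of }\ (\xi_i)_{i>n_{k+1}}\ \text{ and }\ (B^0_t-B^0_{n_k})_{t\ge n_k}\ \text{ is independent of }\mathcal K_k. \tag{4.7}$$

*Step 3: The estimate for $B^0$.* We use Burkholder's inequality $\|\sum d_k\|_4^2\le C\sum\|d_k\|_4^2$ for martingale differences. Only blocks with $n_{k-1}<2N$ matter, and these have $m_k\le C\sqrt N$.

Let $f_k=f(n_{k-1})$, and let $\omega_k$ be the oscillation of $f$ on $[n_{k-1},n_k]$. Then
$$\sum_km_k\omega_k^2\le\sum_km_k^2\int_{n_{k-1}}^{n_k}|f'|^2dt\le CN\int|f'|^2dt.$$
Up to a constant, this bounds the squared $L_4$-error made when $f$ is replaced by $f_k$ on block $k$, both for the walk and for $B^0$. Summation by parts gives
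$$\sum_kf_k\cdot(U_k-G_k)=\sum_kf_k\cdot(U_k-\Lambda_k\bar U_k)+f_1\cdot y_1+\sum_k(f_{k+1}-f_k)\cdot y_{k+1}.$$
Both sums on the right consist of martingale differences. By (4.4), the first has squared $L_4$-norm at most $C\lambda_N$. Since $\|y_{k+1}\|_4^2\le C\mu_k$, the other two terms contribute at most $C+C\sum m_k\omega_k^2$. So (4.1) holds with $B^0$ in place of $B$.

*Step 4: Removing the anticipation.* Put $\psi(t)=t+C_3(1+t)^{a/(1+a)}$. For large $C_3$ we have $\psi(n_{k-1})\ge n_{k+1}$ for all $k\ge1$.

If the walk is the input, let
$$B=B^*\text{ on }[0,\psi(0)],\qquad B_{\psi(t)}=B_{\psi(0)}+\int_0^t\sqrt{\psi'}\,dB^0.$$
For $t\in[n_{k-1},n_k]$, the path of $B$ up to $\psi(t)$ is $\mathcal K_k$-measurable, and $\psi(t)\ge n_{k+1}$. So (4.7) gives property 1.

If the Brownian motion is the input, let
$$B_t=\int_0^t\psi'(s)^{-1/2}\,dB^0_{\psi(s)}.$$
For $t\in[n_{k-1},n_k]$, the walk up to $t$ is $\mathcal K_k$-measurable. The past of $B$ at $t$ and its later increments are functions, respectively, of the past of $B^0$ at $\psi(t)\ge n_k$ and its later increments. Again (4.7) gives property 1.

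In both cases $\mathcal J_t\subset\mathcal K_l$ when $\psi(t)\in[n_{l-1},n_l]$. By (4.7), the increments of the output after $\psi(n_{l+1})$ are independent of $\mathcal K_l$. For $t\le N$ we have $\psi(n_{l+1})\le\psi(\psi(\psi(t)))\le t+C\sqrt N$. This is property 2.

Finally, in both cases $\int f\cdot dB-\int f\cdot dB^0$ is a centered Gaussian variable with variance at most
$$\psi(0)+\int_0^{2N}\big|f(\psi(t))\sqrt{\psi'(t)}-f(t)\big|^2dt.$$
We have $\int_0^{2N}(\sqrt{\psi'}-1)^2dt\le C\int_0^{2N}(1+t)^{-2/(1+a)}dt\le C\lambda_N$. Also $\psi(t)-t\le C\sqrt N$ on $[0,2N]$, so Cauchy–Schwarz and Fubini give $\int_0^{2N}|f\circ\psi-f|^2dt\le CN\int|f'|^2dt$. Together with Step 3 this proves (4.1). $\square$

## 5 Convergence of the filtered experiments

**Proof of the upper bounds in Theorem 3.1:** Use Theorem 4.1 with either choice of input, and put $W_t=\sqrt h\,B_{t/h}$. Let $\tilde{\mathcal F}\subset\mathcal J_N$ be generated by the output during the first $N$ periods. By property 1, Lemma 2.3 applies with the real world measures as reference measures. These are reproduced exactly.

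Put $f_{0,i}=\theta_i$ and $f_{j,i}=\theta_i+\sigma_{j,i}$. Taylor's formula, (A) and the identity $\sigma_{j,i}\cdot\theta_i=\rho_i$ give
$$\log\ell_{j,i}=\sqrt h\,f_{j,i}\cdot\xi_i-\tfrac h2|f_{j,i}|^2+h\,d_i+O\big(h^{3/2}(1+|\xi_i|^3)\big).$$
Here the $d_i$ are martingale differences with $|d_i|\le C(1+|\xi_i|^2)$. Consequently
$$\log L_{j,N}=\sqrt h\sum_{i\le N}f_{j,i}\cdot\xi_i-\frac h2\sum_{i\le N}|f_{j,i}|^2+O_{L_2}(\sqrt h). \tag{5.1}$$
The conditional second moment of $\ell_{j,i}$ is at most $1+Ch$, so $\|L_{j,N}\|_2\le C$. Also $\|L_j\|_2\le C$. By (2.1) and Remark 2.2, it suffices to show that
$$\big\|\mathbb E[\log L_{j,N}-\log L_j\mid\tilde{\mathcal F}]\big\|_2\le C\varepsilon_N. \tag{5.2}$$

Let $f$ be a deterministic function on $[0,N]$ with $|f|+N|f'|\le C$. Extend it linearly to the value zero at $2N$, and by zero afterwards. The increments of the input after $N$ are independent of $\tilde{\mathcal F}$, and so are those of the output. Hence (4.1) yields
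$$\sqrt h\,\Big\|\mathbb E\Big[\int_{(0,N]}f\cdot dR\,\Big|\,\tilde{\mathcal F}\Big]\Big\|_2\le\sqrt h\,\Big\|\int f\cdot dR\Big\|_2\le C\varepsilon_N. \tag{5.3}$$

*Case (C1).* Take $f(t)=f_j(ht)$. By (5.1),
$$\log L_{j,N}-\log L_j=\sqrt h\int_{(0,N]}f\cdot dR+O_{L_2}(\sqrt h).$$
So (5.3) proves (5.2).

*Case (C2).* Put $Y^N_t=\log S^1_{t,N}$ and $Y_t=\log S^1_t$. Let $\Phi$ have bounded derivatives of orders one to three, with $\Phi(0)=0$, and put $\mathcal L\Phi=\frac12\varsigma^2(\Phi''-\Phi')$. Expanding each increment as above gives, uniformly in $t$,
$$\Phi(Y_t^N)=\sqrt h\sum_{t_i\le t}(\varsigma\Phi')(Y^N_{t_{i-1}})\,\xi_i+\int_0^t\mathcal L\Phi(Y^N_s)\,ds+O_{L_4}(\sqrt h). \tag{5.4}$$
Itô's formula is the corresponding exact identity for $Y$.

First take $\Phi'=1/\varsigma$, and put $Z^N=\Phi(Y^N)$ and $Z=\Phi(Y)$. Then $dZ=dW+b(Z)dt$, where now $b=(\mathcal L\Phi)\circ\Phi^{-1}$. With $\eta_t=\sqrt h\,R_{t/h}$ and $D=Z^N-Z$ we get
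$$D_t=\eta_t+\int_0^t\big(b(Z_s^N)-b(Z_s)\big)ds+O_{L_4}(\sqrt h). \tag{5.5}$$
Next take $\varsigma\Phi'=r/\varsigma$ for $j=0$, and $\varsigma\Phi'=r/\varsigma+\varsigma$ for $j=1$. Then (5.1) and (5.4) give functions $F,G$ such that
$$\log L_{j,N}-\log L_j=F(Z_T^N)-F(Z_T)+\int_0^T\big(G(Z^N_t)-G(Z_t)\big)dt+O_{L_2}(\sqrt h). \tag{5.6}$$
By (C2), $b$ is bounded, and $b,F,G$ have bounded first and second derivatives.

We claim that, for every bounded Lipschitz function $\phi$ and uniformly in $t\le T$,
$$\|\eta_t\|_4\le Ch^{1/4},\qquad\Big\|\int_0^t\phi(Z_s)\,\eta_s\,ds\Big\|_2\le C\varepsilon_N. \tag{5.7}$$
For the first bound, apply (4.1) to the function that equals one on $[0,t/h]$ and then decreases linearly to zero within $\sqrt N$ periods. Both the whole integral and its part after $t/h$ are $O_{L_4}(N^{1/4})$.

For the second bound, put $\tau=wh\le C\sqrt h$ and $\bar\eta_s=\mathbb E[\eta_s|\mathcal J_{(s-\tau)/h}]$ for $s\ge\tau$. Let $f$ equal one on $[0,N]$, extended as in (5.3). Properties 1 and 2 show that
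$$\bar\eta_s=\sqrt h\,\mathbb E\Big[\int f\,dR\,\Big|\,\mathcal J_{(s-\tau)/h}\Big],$$
so $\|\bar\eta_s\|_2\le C\varepsilon_N$. The interval $[0,\tau]$ contributes $O_{L_2}(\sqrt h)$ to the integral in (5.7). On the remaining interval, replace the integrand by $\phi(Z_{s-\tau})(\eta_s-\bar\eta_s)$. The $L_2$-error is at most $C(\sqrt\tau\,h^{1/4}+\varepsilon_N)\le C\varepsilon_N$. The new integrands are orthogonal at times more than $\tau$ apart. Their integral therefore has second moment at most $C\tau\sqrt h\le Ch$. This proves (5.7).

Gronwall's lemma and (5.5) now give $\|D_t\|_4\le Ch^{1/4}$. Expanding $b$ in (5.5), we obtain
$$D_t-\eta_t=\int_0^tb'(Z_s)(D_s-\eta_s)\,ds+\int_0^tb'(Z_s)\eta_s\,ds+O_{L_2}(\sqrt h).$$
By (5.7) and Gronwall's lemma again, $\|D_t-\eta_t\|_2\le C\varepsilon_N$. Expanding (5.6) and using (5.7) with $\phi=G'$ yields
$$\log L_{j,N}-\log L_j=F'(Z_T)\,\eta_T+O_{L_2}(\varepsilon_N)=F'(Z^N_T)\,\eta_T+O_{L_2}(\varepsilon_N).$$
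One of the bounded factors $F'(Z_T)$, $F'(Z_T^N)$ is $\tilde{\mathcal F}$-measurable. Hence (5.3) with $f=1$ proves (5.2). $\square$

## 6 Contracts which detect the discretization

A difference in third moments gives the holder a fixed advantage on each of many time scales. We add up these advantages and stop before the coefficients of the contract become too large.

In this section $m_k=9^{M+k}$ for $1\le k\le M$, $n_k=m_1+\dots+m_k$, and $n=n_M\le2\cdot81^M$.

**Lemma 6.1** *Let $(\zeta_i)$ and $(\tilde\zeta_i)$ be real i.i.d. sequences with mean zero, variance one, all moments finite and $\mathbb E\zeta_1^3\ne\mathbb E\tilde\zeta_1^3$. For large $M$ there are a cube in $\mathbb R^M$ and measurable functions $\Psi,\Theta$ on it, with $|\Psi|\le C\sqrt M$ and $|\Theta|\le CM\sqrt n$, such that the following holds.*

*(a) Let $y$ be a random point of the cube such that, for each $k$, $(\zeta_i)_{i>n_k}$ is independent of $(y_1,\dots,y_k,\zeta_1,\dots,\zeta_{n_k})$. Then*
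$$\mathbb E\Big[\Psi(y)\sum_{i\le n}\zeta_i+\Theta(y)\Big]\le0.$$

*(b) There is a random point $\tilde y$ of the cube, with $\tilde y_k$ a function of $\tilde\zeta_1,\dots,\tilde\zeta_{n_k}$, such that*
$$\mathbb E\Big[\Psi(\tilde y)\sum_{i\le n}\tilde\zeta_i+\Theta(\tilde y)\Big]\ge cM.$$

**Proof:** Let $s_k$ and $\tilde s_k$ be the sums over $(n_{k-1},n_k]$, divided by $\sqrt{m_k}$. Expansion of the characteristic function gives
$$\mathbb Ee^{is_k}=e^{-1/2}\Big(1-\frac{i\,\mathbb E\zeta_1^3}{6\sqrt{m_k}}\Big)+O(m_k^{-1}),$$
and similarly for $\tilde s_k$. Put $\phi_k(x)=x^2\pm(\sin x-x\,\mathbb E\cos s_k)$. For the right choice of sign and large $M$,
$$1\le\phi_k''\le3,\qquad\mathbb E\phi_k'(s_k)=0,\qquad\sqrt{m_k}\,\big(\mathbb E\phi_k(\tilde s_k)-\mathbb E\phi_k(s_k)\big)\ge c_0>0. \tag{6.1}$$
Let $\Lambda=C_0\sqrt M$ with a constant $C_0\ge8$. For $y\in\mathbb R^M$, let $\chi_k$ be the indicator of $\max_{l<k}|\sum_{j\le l}\phi_j'(y_j)|\le\Lambda$, with $\chi_0=\chi_1=1$. Put $Y_k=\sum_{j\le k}\sqrt{m_j}\,y_j$ and
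$$\Psi=\sum_k\chi_k\phi_k'(y_k),\qquad\Theta=\sum_k\chi_k\Big[\sqrt{m_k}\big(\phi_k(y_k)-\mathbb E\phi_k(s_k)\big)-\phi_k'(y_k)Y_k\Big].$$
On the cube $[-\Lambda,\Lambda]^M$ we have $|\Psi|\le3\Lambda+2$ and $|\Theta|\le CM\sqrt n$.

(a) Put $R_k=\sum_{i\le n_k}\zeta_i-Y_k$, with $R_0=0$. Then $y_k+R_k/\sqrt{m_k}=s_k+R_{k-1}/\sqrt{m_k}$. Bound $\phi_k$ at this point from below and above by Taylor's formula:
$$\phi_k(y_k)+\frac{\phi_k'(y_k)R_k}{\sqrt{m_k}}+\frac{R_k^2}{2m_k}\le\phi_k(s_k)+\frac{\phi_k'(s_k)R_{k-1}}{\sqrt{m_k}}+\frac{3R_{k-1}^2}{2m_k}.$$
Multiply by $\chi_k\sqrt{m_k}$ and take expectations. The variable $s_k$ is independent of $(\chi_k,R_{k-1})$. Moreover $\chi_k\le\chi_{k-1}$ and $\sqrt{m_k}=3\sqrt{m_{k-1}}$, where $m_0=9^M$. By (6.1),
$$\mathbb E\,\chi_k\Big[\sqrt{m_k}\big(\phi_k(y_k)-\mathbb E\phi_k(s_k)\big)+\phi_k'(y_k)R_k\Big]\le\frac{\mathbb E\chi_{k-1}R_{k-1}^2}{2\sqrt{m_{k-1}}}-\frac{\mathbb E\chi_kR_k^2}{2\sqrt{m_k}}.$$
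The right sides telescope to a nonpositive number. The left sides sum to the expectation in (a), because $\chi_k\phi_k'(y_k)$ is independent of $(\zeta_i)_{i>n_k}$.

(b) First insert the untruncated vector $\tilde s$ into the formulas for $\Psi$ and $\Theta$. Then $Y_k=\sum_{i\le n_k}\tilde\zeta_i$, and the expectation in (b) equals
$$\sum_k\mathbb E\chi_k\cdot\sqrt{m_k}\,\big(\mathbb E\phi_k(\tilde s_k)-\mathbb E\phi_k(s_k)\big).$$
The variables $\phi_k'(\tilde s_k)$ are independent, with means $O(1/m_k)$ and second moments at most $16$. Kolmogorov's inequality gives $\mathbb E\chi_k\ge1-16M/(\Lambda-1)^2\ge1/2$. So the expectation is at least $c_0M/2$.

Let $\tilde y_k$ be the projection of $\tilde s_k$ onto $[-\Lambda,\Lambda]$. The Fuk–Nagaev inequality [15], used with the fourteenth moment, gives
$$\mathbb P(|\tilde s_k|>\Lambda)\le2e^{-c\Lambda^2}+Cm_k^{-6}\Lambda^{-14}.$$
For large $C_0$ we thus have $\mathbb P(\tilde y\ne\tilde s)\le CMn^{-3}$. With or without truncation, the integrand in (b) has $L_2$-norm at most $CM\sqrt n$. Truncation therefore changes the expectation by $O(M^{3/2}/n)=o(1)$. $\square$

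**Proof of the lower bounds in Theorem 3.1:** Let $(E,\tilde E)$ be $(E_N,E_\infty)$ or $(E_\infty,E_N)$. By Remark 2.2, it suffices to find a contract $H$ and an adapted strategy in $\tilde E$ whose expected payoff exceeds $p(H,E)$ by $c\,\varepsilon_N$.

In the limit market write $\xi_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$. In either market, let $L_j^{(n)}$ be the density of the $j$-th measure at time $t_n$ with respect to the real world measure. Then
$$L_j^{(n)}=1+\sqrt h\,f_j(0)\cdot\sum_{i\le n}\xi_i+O_{L_2}(nh). \tag{6.2}$$
Indeed, in the discrete market both $L_j^{(i-1)}-1$ and $f_{j,i}-f_j(0)$ are $O_{L_2}(\sqrt{nh})$ for $i\le n$. Hence the martingale differences $L_j^{(i-1)}(\ell_{j,i}-1)-\sqrt h\,f_j(0)\cdot\xi_i$ are $O_{L_2}(h\sqrt n)$, and orthogonality gives (6.2). In the limit market the same argument applies with the Itô isometry.

*The bound $cN^{-1/2}$.* Fix $x\in\mathbb R$. The holder chooses $y\in\{0,1\}$ at time $t_1$ and receives the discounted payoff $\frac12y(X_T^1-1-x\sqrt h)$. By (6.2), the price in either market is
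$$\tfrac12\,\mathbb E\big(L_1^{(1)}-(1+x\sqrt h)L_0^{(1)}\big)^+=\tfrac12\sqrt h\;\mathbb E\big(\sigma_1(0)\cdot\xi_1-x\big)^++O(h),$$
and it is attained by an adapted strategy.

The two laws of $\sigma_1(0)\cdot\xi_1$ have the same mean and the same positive variance. They differ, because one is normal and the other is bounded below by (A). The difference of the two functions $x\mapsto\mathbb E(\sigma_1(0)\cdot\xi_1-x)^+$ is therefore continuous and not identically zero. Its integral is half the difference of the variances, which is zero. So it takes both signs, and a suitable $x$ gives the gap $c\sqrt h$.

*The logarithmic bound.* Suppose that some third moment of $g$ is nonzero. By polarization, there is a unit vector $u$ with $\mathbb E(u\cdot g)^3\ne0$. Write $u=\sum_{j\ge1}c_j\sigma_j(0)$.

Apply Lemma 6.1 to the variables $u\cdot\xi_i$ of $E$ and of $\tilde E$, with $M=\lfloor\log N/(4\log81)\rfloor$. Then $n\le2N^{1/4}$. The holder chooses $y_k$ at time $t_{n_k}$, and the coefficients are
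$$a_j=c_j\Psi\quad(j\ge1),\qquad a_0=\sqrt h\,\Theta-\sum_{j\ge1}c_j\Psi.$$
They are bounded by $C\sqrt M$.

All decisions are made by time $t_n$, and $f_j(0)-f_0(0)=\sigma_j(0)$. By (6.2), the expected payoff of any strategy in either market is
$$\mathbb E\Big[\Psi\sum_{j\ge1}c_j\big(L_j^{(n)}-L_0^{(n)}\big)+\sqrt h\,\Theta L_0^{(n)}\Big]=\sqrt h\,\Big(\mathbb E\Big[\Psi\sum_{i\le n}u\cdot\xi_i+\Theta\Big]+O(Mn\sqrt h)\Big).$$
The expectations are taken under the real world measure. The error term is uniform over strategies, and $Mn\sqrt h\to0$.

Every strategy in $E$ satisfies the hypothesis of Lemma 6.1(a), so its expected payoff is at most $o(\sqrt h)$. The strategy of Lemma 6.1(b) earns at least $cM\sqrt h$ in $\tilde E$. Dividing the coefficients by $C\sqrt M$ gives a contract with gap at least $c\sqrt{Mh}$, which is of order $\sqrt{\log N/N}$.

Adding the real world measures cannot decrease a deficiency. This completes the proof of Theorem 3.1. $\square$

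## A Appendix

The following estimate combines Stein's identity with Gaussian smoothing. The variables $\xi_i$ and the number $q$ are those of Section 4.

**Lemma A.1** *Let $U=\xi_1+\dots+\xi_m$, and let $Z$ be an independent standard normal vector. For $s\ge1$ put $Y=U+\sqrt s\,Z$ and $v=ms/(m+s)$. For every $1<p<\infty$,*
$$\|\operatorname{Cov}(U|Y)-vI\|_p\le C_p\,v\,s^{-(q-1)/2},$$
*where $C_p$ depends on neither $m$ nor $s$.*

**Proof:** Put $a=m/(m+s)$ and
$$V=U-aY=\frac vmU-\frac v{\sqrt s}Z.$$
Since $v\le\min(m,s)$, we have $\|V\|_p\le C_p\sqrt s$.

Let $H$ be bounded and measurable, and let $\varphi_s$ be the density of $N(0,sI)$. Let $\chi(x,y)$ be either $1$ or $s^{-1/2}(x-ay)^l$, where superscripts denote coordinates. Define
$$\Phi(x)=\int\chi(x,y)H(y)\varphi_s(y-x)\,dy,\qquad D=\mathbb E\big[\xi_1^k\Phi(U)-\partial_k\Phi(U)\big].$$
Write $\chi=\chi(U,Y)$. Exchangeability gives $\mathbb E[U^k\chi H(Y)]=m\,\mathbb E[\xi_1^k\Phi(U)]$. Differentiation gives
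$$\mathbb E\,\partial_k\Phi(U)=(\partial_{x^k}\chi)\,\mathbb EH(Y)+s^{-1/2}\,\mathbb E[Z^k\chi H(Y)],$$
where $\partial_{x^k}\chi$ is a constant. Hence
$$\mathbb E[V^k\chi H(Y)]=v\big((\partial_{x^k}\chi)\,\mathbb EH(Y)+D\big). \tag{A.1}$$

To bound $D$, put
$$\Phi_*(x)=\max_{0\le j\le q}s^{j/2}|\nabla^j\Phi(x)|,\qquad\Phi^*(x)=\sup_{|z-x|\le\sqrt{2ds}}\Phi_*(z).$$
For $|z-x|\le\sqrt{2ds}$ and $j\le q$ we have $s^{j/2}|\nabla^j\varphi_s(y-z)|\le Ce^{C|y-x|/\sqrt s}\varphi_s(y-x)$. Therefore
$$\Phi^*(U)\le C\,\mathbb E\big[|H(Y)|\,(1+|V|/\sqrt s)\,e^{C|Z|}\,\big|\,\xi_1,\dots,\xi_m\big].$$
With $p'$ conjugate to $p$, Hölder's inequality yields
$$\mathbb E\big[(1+|\xi_1|)^{q+1}\Phi^*(U)\big]\le C_p\|H(Y)\|_{p'}. \tag{A.2}$$

In the definition of $D$, expand $\Phi$ to order $q-1$ and $\partial_k\Phi$ to order $q-2$, both at $U'=U-\xi_1$. The polynomial terms have expectation zero. Indeed, $\xi_1$ is independent of $U'$, and its moments up to order $q$ are those of a standard normal vector. The remainder is bounded by
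$$Cs^{-q/2}(1+|\xi_1|)^{q+1}\big(\Phi^*(U)+\Phi_*(U')\big).$$
For $|\xi_1|\le\sqrt s$ this is Taylor's formula. For $|\xi_1|>\sqrt s$ it follows by bounding each term separately.

Since $\mathbb P(|\xi_1|\le\sqrt{2d})\ge1/2$, independence gives
$$\mathbb E\big[(1+|\xi_1|)^{q+1}\Phi_*(U')\big]\le C\,\mathbb E\Phi_*(U')\le2C\,\mathbb E\Phi^*(U).$$
With (A.2) we conclude that $|D|\le C_ps^{-q/2}\|H(Y)\|_{p'}$. By duality, (A.1) with the two choices of $\chi$ shows that
$$\|\mathbb E[V|Y]\|_p\le C_pvs^{-q/2},\qquad\|\mathbb E[VV^\top|Y]-vI\|_p\le C_pvs^{-(q-1)/2}.$$
Finally, $\operatorname{Cov}(U|Y)=\operatorname{Cov}(V|Y)$ and $v^2s^{-q}\le vs^{-(q-1)/2}$. Using the first bound with $2p$ in place of $p$ completes the proof. $\square$
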